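\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A dichotomy for clustering with separable divergences, and the alpha-beta plane for real and complex data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering and vector quantization represent a data set by $k$ centroids that minimize a divergence. A single optimal centroid often has a closed form, but this says little about the difficulty of finding $k$ of them. This work classifies all separable divergences that satisfy a mild continuity condition. Unless P${}={}$NP, the optimal distortion can be approximated within a constant factor in polynomial time if and only if the divergence obeys a relaxed triangle inequality. For a Bregman divergence this means symmetry up to a constant factor, and for an $f$-divergence it means boundedness. The separable alpha-beta divergences, for real or complex data, fall into three regions. A constant factor is achievable in two open quadrants and at the origin. On the Kullback-Leibler axis a logarithmic factor is achievable, but no constant one. Everywhere else, including the Itakura-Saito divergence, every polylogarithmic factor is NP-hard. In contrast, the non-separable alpha-beta divergence for complex vectors admits a constant factor on the whole plane.
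\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{odebook} design is one of the oldest uses of divergences in signal processing. Lloyd's iteration was applied to the Itakura-Saito (IS) distortion in speech coding~\cite{LBG}, and later to all Bregman divergences~\cite{Banerjee} and to the alpha-beta (AB) family~\cite{ABdiv,ABclust}. Cruces~\cite{Cruces} recently extended this family to complex vectors, in a separable and a non-separable version, and found its centroid in closed form. That solves the problem for one centroid. With $k$ centroids, Lloyd's iteration only reaches a local solution, and one would like to know which divergences allow a global guarantee.

Constant-factor algorithms are classical for metrics and for the squared Euclidean distance~\cite{CGTS,Kanungo}. Most guarantees for other divergences confine the data to a region where the divergence is comparable to a Mahalanobis distance, or assume approximate symmetry and an approximate triangle inequality~\cite{ABS,JKS}. The main exception is the $O(\log n)$-approximation of Chaudhuri and McGregor~\cite{CM} for $n$ arbitrary distributions under the Kullback-Leibler (KL) divergence. On the negative side, Ackermann, Bl\"omer and Scholz~\cite{ABSch} showed that exact Bregman clustering is NP-hard, and Cicalese and Laber~\cite{CL} showed that KL clustering is hard within some factor $1+\varepsilon$. The Euclidean problem is hard in these same senses. These results therefore do not tell whether the metric assumptions are needed.

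We prove that they are. For separable divergences, one inequality decides whether a constant factor is achievable (Theorem~\ref{T1}). The proof of necessity uses no convexity, smoothness or formula for the centroid. We then refine the classification on the $(\alpha,\beta)$-plane (Theorem~\ref{T2}), and show that the non-separable divergence of~\cite{Cruces} avoids the obstruction for all hyperparameters (Theorem~\ref{T3}).

\section{Notation}
Vectors are written in bold, and $\hat{\bx}=\bx/\|\bx\|$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the divergence, and $A\asymp B$ if also $B\lesssim A$.

The input of the \emph{clustering problem} for a divergence $D$ is an integer $k$ and a list of $m$-dimensional vectors $\bx_1,\dots,\bx_n$, with repetitions allowed. Its optimal distortion is
\begin{equation}
\OPT=\inf_{\bc_1,\dots,\bc_k}\ \sum_{i=1}^n\ \min_{1\le j\le k}D(\bx_i,\bc_j).
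\label{opt}
\end{equation}
An \emph{$R$-approximation} is a polynomial-time algorithm that always returns at most $k$ centroids with distortion at most $R\cdot\OPT$. The divergence is fixed, while $k$, $m$ and $n$ are part of the input.

We assume that the entries of the vectors have finite encodings, and that $D$ can be evaluated within a factor of two in polynomial time. In numerical domains we use rational coordinates, which by continuity does not change (\ref{opt}). The hyperparameters $\alpha,\beta$ are fixed and polynomial-time computable, for instance rational.

\section{Classification of divergences by the difficulty of clustering}
We first recall the AB divergences. We then state the general dichotomy, and finally treat the separable and non-separable AB families.

\subsection{The alpha-beta divergences}
For $s,r>0$, the AB divergence of~\cite{ABdiv} can be written as
\begin{equation}
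D_{AB}^{(\alpha,\beta)}(s,r)=\int_s^r z^{\beta-1}\,\frac{z^\alpha-s^\alpha}{\alpha}\,dz ,
\label{AB}
\end{equation}
where the fraction means $\log(z/s)$ if $\alpha=0$. For nonzero $\bx,\bc\in\mathbf C^m$, the two extensions in~\cite{Cruces} are
\begin{align}
D^{(\alpha,\beta)}(\bx,\bc)&=D_{AB}^{(\alpha,\beta)}(\|\bx\|,\|\bc\|)\nonumber\\
&\quad+\tfrac12\|\bx\|^\alpha\|\bc\|^\beta\|\hat\bx-\hat\bc\|^2,\label{nonsep}\\
D_{sep}^{(\alpha,\beta)}(\bx,\bc)&=\sum_{i=1}^m D^{(\alpha,\beta)}(x_i,c_i),\label{sep}
\end{align}
with nonzero entries in the second case. The inversion $\bx\mapsto\hat\bx/\|\bx\|$ turns $D^{(\alpha,\beta)}$ into $D^{(-\alpha,-\beta)}$. Exchanging the arguments exchanges $\alpha$ and $\beta$, so our results also cover left-sided centroids.

\subsection{A dichotomy for separable divergences}
Let $\Omega$ be a set of at least two symbols. They may be numbers, vectors, matrices or any other objects.

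\begin{definition}
A \emph{regular divergence} on $\Omega$ is a function $d:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies, for all $p,q$ and every sequence $(c_j)$,
\begin{equation}
d(q,c_j)\to0\ \Longrightarrow\ \liminf_j d(p,c_j)\ge d(p,q).
\label{reg}
\end{equation}
Its \emph{triangle constant} is
\begin{equation}
K(d)=\sup_{p\ne q,\ c}\ \frac{d(p,q)}{d(p,c)+d(q,c)}\ \in[1,\infty].
\label{K}
\end{equation}
\end{definition}

Condition (\ref{reg}) holds whenever $d$ is continuous and $d(q,c_j)\to0$ forces $c_j\to q$. This covers every divergence named in this paper.

\begin{theorem}\label{T1}
Let $d$ be a regular divergence, and consider clustering in $\Omega^m$ with $D(\bx,\bc)=\sum_i d(x_i,c_i)$.
\begin{enumerate}
\item If $K(d)<\infty$, there is an $R$-approximation with $R$ depending only on $K(d)$.
\item If $K(d)=\infty$, then for every constant $R$ it is NP-hard to approximate the optimal distortion within $R$. This holds even if all data entries belong to a fixed set of at most seven symbols, chosen according to $R$.
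\end{enumerate}
\end{theorem}

All proofs are given in the Appendix. The first statement follows from known algorithms, and the contribution is the second.

The reason for the hardness is as follows. When $K(d)=\infty$, the price of adding a point to a cluster can depend arbitrarily strongly on the weight of that cluster. Given a graph, we tie one centroid to each vertex and place a heavy point in its cluster. This point can be moved away at unit cost. Each vertex also has a light point, which is cheap only in the cluster of that vertex or of a neighbor, and only after the heavy point has left. A good clustering must therefore select a small dominating set.

The criterion becomes explicit for the two classical families.

\begin{corollary}\label{C1}
Assume P${}\ne{}$NP, and consider sums of $d$ as in Theorem~\ref{T1}.
\begin{enumerate}
\item Let $d$ be the Bregman divergence of a differentiable, strictly convex function on an open convex subset of a Euclidean space. A constant factor is achievable if and only if $d(p,q)\lesssim d(q,p)$ for all $p,q$.
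\item Let $d(p,q)=qf(p/q)$ for $p,q>0$, where $f\ge0$ is convex, of class $C^2$ near $1$, and $f(1)=0<f''(1)$. A constant factor is achievable if and only if $f(t)\lesssim1+t$ for all $t>0$.
\end{enumerate}
\end{corollary}

The last condition says that the $f$-divergence is bounded on probability vectors. Thus the Jensen-Shannon divergence admits a constant factor. The logistic loss does not, and neither does the Jeffreys divergence, although it is symmetric.

\subsection{The three regions of the separable alpha-beta divergence}
The divergences with $K(d)=\infty$ are not equally hard. For the AB family, the difference lies in how fast the price of joining a cluster grows with its weight.

\begin{theorem}\label{T2}
Consider clustering with $D_{sep}^{(\alpha,\beta)}$ for positive, real or complex data.
\begin{enumerate}
\item[I.] If $\alpha\beta>0$ or $\alpha=\beta=0$, there is a constant-factor approximation.
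\item[II.] If $\beta=0\ne\alpha$, there is an $O(\log n)$-approximation, and every constant factor is NP-hard.
\item[III.] If $\alpha\beta<0$ or $\alpha=0\ne\beta$, the factor $(\log n)^a$ is NP-hard for every $a>0$. Moreover, for $0<\varepsilon<1/2$ there is no $2^{(\log n)^{1/2-\varepsilon}}$-approximation unless NP has quasi-polynomial-time algorithms.
\end{enumerate}
All lower bounds hold already for positive data.
\end{theorem}

\begin{table}
\caption{Regions of the separable alpha-beta divergences}
\label{tab}
\centering
\begin{tabular}{lcc}
\bf Divergence & $\bm{(\alpha,\beta)}$ & \bf Region\\ \hline
Euclidean & $(1,1)$ & I\\
Hellinger & $(1/2,1/2)$ & I\\
Log-Euclidean & $(0,0)$ & I\\
Alpha, $0<\alpha<1$ & $(\alpha,1-\alpha)$ & I\\
Beta, $\tilde\beta>1$ & $(1,\tilde\beta-1)$ & I\\ \hline
KL & $(1,0)$ & II\\ \hline
Dual KL & $(0,1)$ & III\\
IS and dual IS & $(1,-1)$, $(-1,1)$ & III\\
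Pearson and Neyman $\chi^2$ & $(2,-1)$, $(-1,2)$ & III\\
Alpha, $\alpha\le0$ or $\alpha>1$ & $(\alpha,1-\alpha)$ & III\\
Beta, $\tilde\beta<1$ & $(1,\tilde\beta-1)$ & III\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} locates the classical cases. The price of joining a cluster is bounded in region I, logarithmic in its weight in region II, and polynomial in region III. Polynomial growth lets us nest the reduction inside itself while keeping its size polynomial. The algorithm for region II adapts the Hellinger argument of~\cite{CM} to complex data. Note that the side on which the centroid is placed matters: KL and its dual lie in different regions.

\subsection{The non-separable alpha-beta divergence}
In regions II and III, the divergence (\ref{nonsep}) also has an infinite triangle constant. However, the triangle inequality fails along one direction only, that of the norm.

\begin{theorem}\label{T3}
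For every $(\alpha,\beta)$, clustering nonzero vectors of $\mathbf R^m$ or $\mathbf C^m$ with $D^{(\alpha,\beta)}$ has an $R$-approximation, where $R$ depends only on $(\alpha,\beta)$.
\end{theorem}

The algorithm solves metric problems on ranges of norms and combines them by dynamic programming. Its factor does not depend on $k$, $m$, $n$ or the dynamic range of the data. Hence separability cannot be dropped from Theorem~\ref{T1}. This also gives a computational reason to consider the non-separable proposal of~\cite{Cruces}, whose hyperparameters can be tuned for robustness anywhere on the plane while a constant-factor guarantee is kept.

Our lower bounds let both $k$ and $m$ grow. We do not determine the exact order of the best ratio in regions II and III.

\onecolumn
\appendix

In a graph $G$ with vertex set $V$ of size $N$, let $\Gamma(e)$ consist of the vertex $e$ and its neighbors. A set is \emph{dominating} if it meets every $\Gamma(e)$, and $\tau$ denotes the least size of such a set. We use the following published results.

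\begin{fact}\label{F1}
(a) For every $g$ there is a $u$ such that estimating $\tau$ within a factor $g$ is NP-hard on graphs with $|\Gamma(e)|\le u$ for all $e$ \cite{CC,Trevisan}. (b) For some $c>0$, estimating $\tau$ within a factor $c\log N$ is NP-hard on general graphs \cite{RS}.
\end{fact}

\begin{fact}[\cite{VY}]\label{F2}
Fix $\theta\ge1$. Consider a finite metric $\rho$ on clients and facilities, client weights $\nu_x\ge0$, and a matroid on the facilities. In polynomial time one can find an independent set $S$ that minimizes $\sum_x\nu_x\rho(x,S)^\theta$ up to a factor depending only on $\theta$.
\end{fact}

\begin{fact}[\cite{Frink}]\label{F3}
Let $\sigma\ge0$ be symmetric, vanish exactly on the diagonal, and satisfy $\sigma(x,z)\le2\max\{\sigma(x,y),\sigma(y,z)\}$. Then the shortest-path metric $\rho$ with edge lengths $\sigma$ satisfies $\sigma/4\le\rho\le\sigma$.
\end{fact}

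\section*{A. The algorithm for a finite triangle constant}
Let $K=K(d)<\infty$. Summing (\ref{K}) over the coordinates gives
\[
D(\bx,\by)\le K\,[D(\bx,\bc)+D(\by,\bc)].
\]
Replace each centroid $\bc$ of a codebook by the point $\by$ of its cluster that minimizes $D(\by,\bc)$. The distortion grows by a factor of at most $2K$, so we may search for the centroids among the data.

Let $E(\bx,\by)=D(\bx,\by)+D(\by,\bx)$. The displayed inequality gives $D\le E\le(1+K)D$ and $E(\bx,\bz)\le4K\max\{E(\bx,\by),E(\by,\bz)\}$. With $\theta=\lceil\log_24K\rceil$, Fact~\ref{F3} applies to $E^{1/\theta}$. It yields a metric $\rho$ on the data with $\rho^\theta\asymp D$, where the constants depend only on $K$. Fact~\ref{F2}, with the uniform matroid of rank $k$, proves the first part of Theorem~\ref{T1}. \eop

\section*{B. A reduction from dominating sets}
The construction has a depth $h$. Theorem~\ref{T1} uses $h=1$. Larger depths amplify the gap by composing instances along a tree, an idea familiar from other covering problems~\cite{HK}.

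\emph{Pairs of symbols.} For an ordered pair $p\ne q$ and $t>0$, put
\[
\Phi(t)=\inf_{c\in\Omega}\,[d(p,c)+t\,d(q,c)]\ \le d(p,q).
\]
This function is nondecreasing, and $\Phi(ut)\le u\Phi(t)$ for $u\ge1$. As $t\to\infty$, near-minimizers satisfy $d(q,c)\to0$, so (\ref{reg}) gives $\Phi(t)\to d(p,q)$. In particular $\Phi(1)>0$. We call $\varphi(t)=\Phi(t)/\Phi(1)$ the \emph{profile} of the pair. By (\ref{K}),
\begin{equation}
K(d)=\sup_{p\ne q}\ \lim_{t\to\infty}\varphi(t).
\label{Kphi}
\end{equation}

\emph{Weights and strengths.} An \emph{item} of weight $w$ stands for $w$ copies of one vector. All copies can be sent to the same nearest centroid. Hence $\OPT$ is the least cost of a partition of the items into at most $k$ clusters, where the centroid is optimized separately in each cluster and coordinate.

Each coordinate will have an associated pair and a \emph{strength} $\sigma$, meaning that its cost is multiplied by $\sigma/\Phi(1)$. If a cluster contains weight $w$ of the symbol $p$ and weight $tw$ of the symbol $q$, it pays at least
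\begin{equation}
\sigma\,w\,\varphi(t)
\label{pay}
\end{equation}
in that coordinate, with equality if it contains nothing else. To obtain an ordinary instance, scale all multipliers by a common factor so that they are at least one, round them to integers, and repeat each coordinate that many times. Apart from the common scale, this changes the cost of every partition by a bounded factor. For the same reason, the multipliers need only be computed within a constant factor.

\emph{The items.} Consider the tree whose nodes of depth $0,\dots,h$ are the words $v$ over $V$ of length $|v|\le h$. A node $v$ with $|v|<h$ has the children $vi$, $i\in V$. Each node of depth $h$ has a single child, a leaf of depth $h+1$. We create
\begin{itemize}
\item a \emph{host} $y_v$ of level $2|v|-1$ for every node $v$ other than the root;
\item a \emph{guest} $x_{v,e}$ of level $2|v|$ for every $v$ with $|v|<h$ and every $e\in V$;
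\item a single \emph{guest} $x_v$ of level $2h$ for every $v$ with $|v|=h$.
\end{itemize}
Let $k$ be the number of hosts. The \emph{branch} $B_v$ consists of the hosts and guests of $v$ and of its descendants.

\emph{The parameters.} We use a main pair $(p,q)$ with profile $\varphi$, the number $\kappa=d(q,p)/\Phi(1)$, and a symbol $o$ with $d(p,o)+d(q,o)\le2\Phi(1)$. We also use pairs $(p_\ell,q_\ell)$ with profiles $\varphi_\ell$ for $0\le\ell<2h$, numbers $\eta>0$ and $M\ge1$, and positive integers $J,t_0,\dots,t_{2h}$. They will be chosen so that
\begin{equation}
\eta\varphi(J)\ge1,\qquad t_\ell\ge\max\{J,\kappa M/\eta\}\ \ (\ell\le2h),\qquad
\varphi_\ell(t_\ell t_{\ell+1})\ge\frac M\eta\,\varphi_\ell(t_\ell)\ \ (\ell<2h).
\label{par}
\end{equation}
An item of level $\ell$ has weight $w_\ell$, where $w_0=1$ and $w_{\ell+1}=t_\ell w_\ell$.

\emph{The coordinates.} There are four types. In each case, $\ell$ is the level of the item that owns the coordinate. Types B, C and D use the main pair.
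\begin{itemize}
\item[(A)] Each item of level $\ell<2h$ owns a coordinate equal to $p_\ell$ on itself and to $q_\ell$ elsewhere. Its strength is $\eta/(w_\ell\varphi_\ell(t_\ell))$.
\item[(B)] Each guest $x_{v,e}$ owns a coordinate equal to $p$ on itself, to $o$ on the branches $B_{vi}$ with $i\in\Gamma(e)$, and to $q$ elsewhere. Its strength is $\eta/w_\ell$.
\item[(C)] Each host $y_v$ owns a coordinate equal to $p$ on $B_v$ and to $q$ elsewhere. Its strength is $M/w_\ell$.
\item[(D)] Each guest $x_v$ of level $2h$ owns a coordinate equal to $p$ on itself and to $q$ elsewhere. Its strength is $1/(w_{2h}\varphi(t_{2h}))$.
\end{itemize}

\begin{lemma}\label{Lup}
Let $u\ge\max_e|\Gamma(e)|$ if $h=1$, and let $u=N$ if $h>1$. Then $\OPT\le\tau^h+8u^2\eta k$.
\end{lemma}

\emph{Proof.} Fix a dominating set $S$ of size $\tau$. Call a node of depth at most $h$ active if all its letters belong to $S$. If $v$ is active, send each $x_{v,e}$ to a host $y_{vi}$ with $i\in S\cap\Gamma(e)$, or, when $|v|=h$, send $x_v$ to the host of its leaf. If $v$ is inactive, leave its guests with $y_v$.

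Every cluster then consists of one host $y_v$ and at most $u$ guests. These are either all guests of $v$ or all guests of its parent. A coordinate that is constant on the cluster costs nothing, and we bound the others by type.

(A) At most $u+1$ of these coordinates are nonconstant. An owner of level $\ell$ is accompanied by weight at most $uw_{\ell+1}$. Its coordinate therefore costs at most $\eta\varphi_\ell(ut_\ell)/\varphi_\ell(t_\ell)\le u\eta$.

(B) If a host is with its own guests, only their coordinates can be nonconstant. If $y_{vi}$ is with guests of $v$, only the coordinates of the $x_{v,e}$ with $e\in\Gamma(i)$ can be nonconstant, and $y_{vi}$ has the symbol $o$ in them. In both cases there are at most $u$ such coordinates. With centroid $o$, each item pays at most $2\eta$ in each of them.

(C) Only the coordinate of the cluster's host can be nonconstant, and only when the guests come from the parent. With centroid $p$, each guest pays $\kappa M/t_{\ell-1}\le\eta$.

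(D) The coordinate of $x_v$ costs at most $1/\varphi(t_{2h})\le\eta$ if $x_v$ stays with $y_v$. It costs exactly $1$ if $x_v$ moves, which happens for $\tau^h$ nodes.

Apart from these unit costs, each cluster pays at most $(3u(u+1)+u+1)\eta\le8u^2\eta$. \eop

\begin{lemma}\label{Llow}
The following statements hold in every partition.
\begin{enumerate}
\item[(a)] If an item of level $\ell$ shares a cluster with an item of level at least $\ell+2$, its A-coordinate costs at least $M$.
\item[(b)] The B-coordinate of a guest $x_{v,e}$ of level $\ell$ costs at least $\eta\varphi(J)$ if its cluster contains $J$ other guests of $v$, or a host of level $\ell+1$ other than the $y_{vi}$ with $i\in\Gamma(e)$.
\item[(c)] If an item of $B_v$ shares a cluster with an item outside $B_v$ whose level is at least that of $y_v$, then the C-coordinate of $y_v$ costs at least $M$.
\item[(d)] If $x_v$ shares a cluster with the host of a leaf, its D-coordinate costs at least $1$.
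\end{enumerate}
\end{lemma}

\emph{Proof.} Apply (\ref{pay}) and (\ref{par}), with $w$ equal to the weight of the owner. Take $t=t_\ell t_{\ell+1}$ in (a), $t=J$ in (b), $t=1$ in (c), and $t=t_{2h}$ in (d). In (c) we use that no item of $B_v$ is lighter than $y_v$. \eop

\section*{C. Hardness for an infinite triangle constant}
Let $K(d)=\infty$, take $h=1$, and suppose that $|\Gamma(e)|\le u$ for all $e$. We choose the parameters in the following order, using (\ref{Kphi}) three times.
\begin{enumerate}
\item Set $\eta=1/(16u^3)$, and choose the main pair and $J$ with $\varphi(J)\ge1/\eta$.
\item Set $M=J+2$, and take $t_0\ge\max\{J,\kappa M/\eta\}$.
\item For $\ell=0$ and then $\ell=1$, choose a pair whose profile $\varphi_\ell$ has a limit larger than $Mt_\ell/\eta$. Since $\varphi_\ell(t_\ell)\le t_\ell$, a sufficiently large $t_{\ell+1}\ge t_\ell$ satisfies (\ref{par}).
\end{enumerate}
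All these choices depend only on $d$ and $u$. The instance thus has size polynomial in $N$ and uses at most seven symbols. Since $k=2N$ and $\tau\ge N/u$, Lemma~\ref{Lup} gives $\OPT\le2\tau$.

For the converse, the penalties are only constants, so a cheap partition may merge some hosts and reuse the centroids that it saves. We must bound what it gains in this way. Write $z_e$ for the guests of the root. The items $z_e$, $y_i$, $x_i$ and the leaf hosts have levels $0$, $1$, $2$ and $3$, respectively.

Consider any partition into at most $k$ clusters, and let $X$ be its cost. Call a host \emph{bad} if one of its own coordinates costs at least $M$, and call $z_e$ \emph{bad} if one of its own coordinates costs at least $1$. The other hosts and root guests are \emph{good}. There are $n_b\le X/M$ bad hosts and at most $X$ bad root guests. By Lemma~\ref{Llow}(a) and (c), the $k-n_b$ good hosts lie in distinct clusters. Hence at most $n_b$ clusters contain no host.

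Let $z_e$ be good. By (a), its cluster has no item of level $2$ or $3$. By (b), either this cluster contains a host $y_i$ with $i\in\Gamma(e)$, or it has no host and at most $J$ root guests. The second case occurs for at most $Jn_b$ vertices $e$. Let $I$ be the set of $i$ such that $y_i$ shares a cluster with a good root guest. Then $I$ dominates all but at most $X+Jn_b$ vertices.

It remains to bound $|I|$. For $i\in I$, the guest $x_i$ is not with $y_i$. There are at most $n_b$ indices for which $y_i$ is bad. By (d), there are at most $X$ for which $x_i$ is with a leaf host. For each remaining $i\in I$, statement (c) shows that the cluster of $x_i$ contains no $y_j$ or $x_j$ with $j\ne i$. These guests therefore lie in distinct clusters without a host, so there are at most $n_b$ of them. Altogether $|I|\le X+2n_b$, and
\[
\tau\le|I|+X+Jn_b\le2X+(J+2)n_b\le3X.
\]
Thus $\tau/3\le\OPT\le2\tau$. An $R$-approximation estimates $\tau$ within a factor $CR$, where $C$ is absolute and in particular independent of $u$. Choosing $u$ by Fact~\ref{F1}(a) completes the proof of Theorem~\ref{T1}. \eop

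\section*{D. Bregman divergences and $f$-divergences}
In both families, $d$ is continuous and $d(q,c)$ increases as $c$ moves away from $q$ along a ray. This gives (\ref{reg}), so it suffices to decide when $K(d)$ is finite. Taking $c=p$ in (\ref{K}) shows that $d(p,q)\le K(d)\,d(q,p)$ always holds.

\emph{Bregman divergences.} We must show that approximate symmetry implies $K(d)<\infty$. Related equivalences are known for convex potentials~\cite{KM}. Parameterize the segment from $q$ to $p$ by $[0,1]$, and let the measure $\mu$ be the second derivative of the generator along it. The two divergences between the points with parameters $a<b$ are
\[
\int_a^b(s-a)\,d\mu(s)\qquad\text{and}\qquad\int_a^b(b-s)\,d\mu(s).
\]
Their sum is $(b-a)\mu[a,b]$. By approximate symmetry, each is at least $\delta(b-a)\mu[a,b]$ for a fixed $\delta>0$. Therefore, removing the leftmost fraction $\delta/2$ of an interval leaves at least a fraction $\delta/2$ of its mass. Repeating this a bounded number of times gives $\mu[\frac12,1]\gtrsim\mu[0,1]$. The sum $d(p,c)+d(q,c)$ is minimized at the midpoint~\cite{Banerjee}, where
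\[
d(p,c)\ge\tfrac\delta2\,\mu[\tfrac12,1]\gtrsim\mu[0,1]\ge d(p,q).
\]

\emph{$f$-divergences.} If $f(t)\lesssim1+t$, then convexity and $f''(1)>0$ give $f(t)\asymp(\sqrt t-1)^2$. Hence $d(p,q)\asymp(\sqrt p-\sqrt q)^2$ and $K(d)<\infty$. Otherwise there are two cases.

If $f(0^+)=\infty$, fix $c<1$ and let $p\to0$. Then $d(p,1)=f(p)\to\infty$, while $d(p,c)+d(1,c)\le cf(p)+d(1,c)$. So $K(d)\ge1/c$ for every such $c$.

If $f(0^+)<\infty$, then $f(t)/t\to\infty$. As $q\to0$, we get $d(1,q)\to\infty$ while $d(q,1)$ stays bounded. This proves Corollary~\ref{C1}. \eop

\section*{E. The three regions of the alpha-beta plane}
Let $d$ be the scalar divergence $D^{(\alpha,\beta)}$, and put $\lambda=\alpha+\beta$. By (\ref{AB}), $D_{AB}(s,r)$ is homogeneous of degree $\lambda$ and increases as $r$ moves away from $s$. It is comparable to $s^\lambda\log^2(r/s)$ when $|\log(r/s)|$ is bounded. It follows that $d$ is regular. By inversion, we may assume that $\alpha>0$, or that $\alpha=0$ and $\beta\ge0$.

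\emph{Region I.} At the origin, $2d$ is the squared Euclidean distance between the vectors $(\log|p|,\hat p)$ and $(\log|q|,\hat q)$. For $\alpha,\beta>0$ we have
\[
d(p,q)\asymp\big||p|^{\lambda/2}\hat p-|q|^{\lambda/2}\hat q\big|^2=\big(|p|^{\lambda/2}-|q|^{\lambda/2}\big)^2+|pq|^{\lambda/2}|\hat p-\hat q|^2 .
\]
Indeed, if $|p/q|\in[\frac12,2]$, the radial and angular terms are comparable separately. Otherwise both sides are comparable to $\max\{|p|,|q|\}^\lambda$. Hence $K(d)<\infty$, and Theorem~\ref{T1} applies.

\emph{Region II.} Put $P=|p|^\alpha$ and $Q=|q|^\alpha$. Then
\[
d(p,q)=\alpha^{-2}\big(P\log(P/Q)-P+Q\big)+\tfrac12P|\hat p-\hat q|^2 .
\]
Since $d(1,q)/d(q,1)\to\infty$ as $q\to0^+$, Theorem~\ref{T1} gives the hardness for positive data. Real or complex centroids do not help on such data, because replacing $c$ by $|c|$ removes the angular term.

For the algorithm, let $H=D^{(\alpha/2,\alpha/2)}$, which belongs to region I. Its radial term is $2\alpha^{-2}(\sqrt P-\sqrt Q)^2$. Separating the cases $P/Q\in[\frac14,4]$ and $P/Q\notin[\frac14,4]$ gives
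\begin{equation}
H(p,q)\lesssim d(p,q)\lesssim\big(1+\max\{0,\log(P/Q)\}\big)H(p,q).
\label{HKL}
\end{equation}
We may assume $n\ge4$. Compute a constant-factor codebook for $H$, and fix its clusters. In a given cluster and coordinate, let $q$ be the centroid entry and let $p_*$ be a data entry of largest modulus.

If $Q<P_*/n$, increase the modulus of $q$ to obtain $q'$ with $Q'\asymp P_*/n$. In that case $nH(q',q)\lesssim P_*\lesssim H(p_*,q)$. Since $K(H)<\infty$, the $H$-distortion grows by a bounded factor only. After these changes all ratios $P/Q$ are $O(n)$, so (\ref{HKL}) bounds the $d$-distortion by $O(\log n)\,\OPT$.

\emph{Region III.} We first show that the profiles can grow polynomially.

\begin{lemma}\label{Lgrow}
Let $\gamma=\min\{1,-\beta/\alpha\}$ if $\alpha\beta<0$, and let $\gamma=1$ if $\alpha=0\ne\beta$. For every $T\ge8$ there is an explicit pair of positive rationals with $O(T)$ bits for which $\kappa\lesssim1$ and $\varphi(t)\asymp t^\gamma$ on $1\le t\le T$.
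\end{lemma}

\emph{Proof.} As above, the infimum defining $\Phi$ may be taken over positive $c$.

Suppose first that $\alpha>0>\beta$, and put $\tilde\beta=1+\beta/\alpha<1$. Take $p=1$, and let $q$ be the largest power of two with $Q=q^\alpha\le T^{-2}$. Substituting $s=z^\alpha$ in (\ref{AB}) and minimizing gives
\[
\alpha^2\Phi(t)=t\int_Q^C(s-Q)s^{\tilde\beta-2}ds+\int_C^1(1-s)s^{\tilde\beta-2}ds,\qquad C=\frac{1+tQ}{1+t}.
\]
For $1\le t\le T$ we have $C\asymp1/t$ and $C/Q\ge T/2\ge4$. The second term is $O(tC^{\tilde\beta})$, which is at most a constant times the first. The first term is comparable to
\[
t^{1-\tilde\beta}\quad(\tilde\beta>0),\qquad t\log T\quad(\tilde\beta=0),\qquad tQ^{\tilde\beta}\quad(\tilde\beta<0).
\]
Hence $\varphi(t)\asymp t^\gamma$. Moreover, $\alpha^2d(q,p)=\int_Q^1(s-Q)s^{\tilde\beta-2}ds\asymp\Phi(1)$, so $\kappa\lesssim1$.

Suppose now that $\alpha=0<\beta$. Take $q=1$, and let $p$ be the largest power of two with $P=p^\beta\le16^{-(T+1)}$. The centroid is the weighted geometric mean, which gives
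\[
\beta^2\Phi(t)=P+t-(1+t)P^{1/(1+t)}\in[\tfrac78t,\,2t].
\]
Finally, $\beta^2d(q,p)=P\log P-P+1\le1$. \eop

Use the construction of Section B at depth $h\ge2$, with $M=N^h$ and $\eta=1/(8N^2k)$. Let $J$ and all the $t_\ell$ equal one integer $t\asymp(M/\eta)^{1/\gamma}$, with a sufficiently large implied constant. Let all pairs be the pair of Lemma~\ref{Lgrow} for $T=t^2$, and let $o$ be a rational approximation of its unweighted centroid. Then (\ref{par}) holds, and $\eta\varphi(J)\ge M$. Since $t=N^{O(h)}$, the resulting unweighted instance has size $N^{O(h^2)}$ and can be built in time $N^{O(h^2)}$. We claim that
\begin{equation}
\tau^h\le\OPT\le\tau^h+1.
\label{power}
\end{equation}

The upper bound is Lemma~\ref{Lup}. For the lower bound, since $\tau^h\le M$, it suffices to consider a partition of cost less than $M$. None of the situations (a), (b), (c) of Lemma~\ref{Llow} can then occur. By (a) and (c), no two hosts share a cluster, so every cluster has exactly one host. By (a), the level of a guest differs by one from that of its host. By (c), a host of lower level must be the guest's own.

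Call a node $v$ \emph{vacated} if none of its guests is with $y_v$. The root has no host, so it is vacated. If $v$ is vacated and $|v|<h$, then (b) places each $x_{v,e}$ with some $y_{vi}$, $i\in\Gamma(e)$. The indices $i$ that occur form a dominating set. Each of the corresponding nodes $vi$ is vacated, because by (a) its guests cannot share a cluster with a guest of $v$. By induction, at least $\tau^h$ nodes of depth $h$ are vacated. Their guests are with leaf hosts, and by (d) each costs at least $1$. This proves (\ref{power}).

An $R$-approximation therefore estimates $\tau$ within a factor $O(R^{1/h})$, where $\log n=O(h^2\log N)$.
\begin{itemize}
\item If $R=(\log n)^a$, take a constant $h>a$. The reduction runs in polynomial time and the factor is $o(\log N)$, which is NP-hard by Fact~\ref{F1}(b).
\item If $R=2^{(\log n)^{1/2-\varepsilon}}$, take $h=\lceil(\log N)^{1/(4\varepsilon)}\rceil$. Then $\log R=O(h)$, so $\tau$ is estimated within a constant factor in quasi-polynomial time. Fact~\ref{F1}(b) applies again.
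\end{itemize}
This completes the proof of Theorem~\ref{T2}. \eop

\section*{F. The algorithm for the non-separable divergence}
Write $D=D^{(\alpha,\beta)}$, $\lambda=\alpha+\beta$, $s=\|\bx\|$ and $r=\|\bc\|$. Define
\[
F(s,r)=D_{AB}(s,r)+s^\lambda,\qquad
\rho(\bx,\bc)=\min\big\{1,\ \|(\log_2s,\hat\bx)-(\log_2r,\hat\bc)\|\big\}.
\]
The function $\rho$ is a metric. Call $\bx$ and $\bc$ \emph{far} if $|\log_2(r/s)|\ge1$.

\emph{Estimates.} Let $g(z)=|z^\alpha-s^\alpha|/|\alpha|$, or $g(z)=|\log(z/s)|$ if $\alpha=0$. For a far pair, consider the part of the integration interval in (\ref{AB}) that lies within a factor $\sqrt2$ of $r$. There $g(z)\asymp g(r)\gtrsim s^\alpha$, so
\[
D_{AB}(s,r)\gtrsim r^\beta g(r)\gtrsim s^\alpha r^\beta .
\]
Monotonicity and homogeneity also give $D_{AB}(s,r)\gtrsim s^\lambda$ for a far pair. If instead $|\log(r/s)|$ is bounded, then $D_{AB}(s,r)\asymp s^\lambda\log^2(r/s)$ and $r^\beta g(r)\lesssim s^\lambda\asymp s^\alpha r^\beta$. We obtain three properties.
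\begin{itemize}
\item[(P1)] For all pairs, $s^\lambda\rho^2\lesssim D\lesssim F$.
\item[(P2)] For far pairs, $D\asymp F$. When $|\log(r/s)|$ is bounded, $D\asymp s^\lambda\rho^2$.
\item[(P3)] $F(s,r)$ increases as $r$ moves away from $s$. It changes by a bounded factor when $r$ is doubled, because $|r\,\partial_rF|=r^\beta g(r)\lesssim F$.
\end{itemize}

\emph{Candidates.} The \emph{shell} of $\bx$ is the integer $\lfloor\log_2\|\bx\|\rfloor$. Vectors whose shells differ by at least two are far. Fix a unit vector $\bm e$. Our candidates are the data points and the vectors $2^j\bm e$, where $j$ ranges from the lowest to the highest shell of the data. Their number is polynomial in the length of the input.

For every $\bc$ there is a candidate $\bc'$ with $D(\bx,\bc')\lesssim D(\bx,\bc)$ for all data points $\bx$. To see this, suppose first that some data point is not far from $\bc$, and let $\bc'$ be the $\rho$-nearest such point. If $\bx$ is not far from $\bc$, then $\rho(\bx,\bc')\le2\rho(\bx,\bc)$ and (P2) applies. If it is far, then
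\[
D(\bx,\bc')\lesssim F(s,\|\bc'\|)\lesssim F(s,r)\lesssim D(\bx,\bc).
\]
If all data points are far from $\bc$, clip $r$ to the range of the data norms, round it down to a power $2^j$, and take $\bc'=2^j\bm e$. The same chain of inequalities holds by (P3). Hence some set $S^*$ of at most $k$ candidates has distortion $\lesssim\OPT$.

\emph{Blocks.} A \emph{block} is an interval $[a,b]$ of shells together with a budget $k'$. Divide the interval into the windows $\{a,a+1\},\{a+2,a+3\},\dots$, the last of which may be $\{b\}$. We require that $k'$ be at least the number of windows. The \emph{clients} of the block are the data points in the shells $a-1,\dots,b+1$. The block problem asks for a set $S$ of at most $k'$ candidates from $[a,b]$ that meets every window and minimizes
\[
\sum_{\text{clients }\bx}\|\bx\|^\lambda\rho(\bx,S)^2 .
\]

Consider the sets $S$ with $\sum_W\max\{1,|S\cap W|\}\le k'$, where $W$ ranges over the windows. They are the independent sets of a matroid, namely the union of a partition matroid and a uniform matroid. Each of them can be enlarged within the budget so as to meet every window. Fact~\ref{F2} with $\theta=2$ therefore solves the block problem within a constant factor. We do this for all blocks with $k'\le k$.

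\emph{Plans.} A \emph{plan} is a nonempty sequence of blocks $[a_i,b_i]$ with $a_{i+1}\ge b_i+3$ and total budget at most $k$. The client sets of its blocks are disjoint. The \emph{value} of the plan is the sum of the computed block costs, plus a charge for each data point that is not a client. This charge is the least $F(s,2^j)$, where $j$ ranges over the nearest block end below the point and the nearest block end above it, when these exist.

Each charge depends only on two consecutive blocks. Dynamic programming over the end of the last block and the budget used thus finds a plan of least value in polynomial time. We return the union of its block solutions.

The distortion of this codebook is at most a constant times the value of the plan. Indeed, a client has a centroid within a bounded number of shells, so it pays $\lesssim s^\lambda$. If $\rho(\bx,S)<1$, it pays $\lesssim s^\lambda\rho(\bx,S)^2$ by (P2). For any other point, there is a centroid within one shell of each block end, so (P1) and (P3) bound its payment by a constant times its charge.

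Conversely, $S^*$ defines a plan. Group the shells that it occupies into maximal runs with steps of at most two, and give each run its number of centroids as budget. Every window of a run meets $S^*$. A client is far from the centroids of all other runs, so its $\rho$-distance to $S^*$ is attained in its own run. By (P1), the block costs are at most a constant times what the clients pay under $S^*$. Every other point is far from all of $S^*$, and by (P2) and (P3) its charge is at most a constant times its payment. This plan has value $\lesssim\OPT$, which proves Theorem~\ref{T3}. \eop

\end{document}
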